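\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\allowdisplaybreaks

\begin{document}

\title{Time series experiments and honest inference:\\ limit laws and shortest confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how short a randomization based confidence interval for an average lagged causal effect can be when one unit is treated repeatedly and carryover is unrestricted. Outcomes are bounded and the lag is fixed. The treatment probabilities are known, lie strictly between zero and one, and may depend continuously on finitely many past observations. Coverage is required for all potential outcomes, and asymptotic length is evaluated when the observed data are stationary and ergodic. The law of the data confines the randomization variance to a band. We show that the possible limit laws of the estimation error are exactly those of martingales whose variance rate moves inside this band. These laws give a lower bound on the length of every valid interval. For any tolerance, a single randomized interval has finite sample coverage and comes within that tolerance of the bound at every ergodic law. Unless the band is a point, the bound exceeds the length of the normal interval built on the sharp upper variance. When the band reaches down to zero, the critical value $1.96$ must be replaced by a number between $2.00$ and $2.16$.
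\end{abstract}

\section{Introduction}

A time series experiment randomizes the treatment of one unit many times. Bojinov and Shephard (2019) showed that averages of lagged causal effects can then be estimated with no model for the outcomes and no limit on how long a treatment continues to act. Their confidence intervals follow the recipe of Neyman (1923): estimate an upper bound on the variance and use a normal quantile. The justification assumes that an unobservable conditional variance settles down to a constant. This leaves open which intervals are justified by the randomization alone, and how short they can be.

We answer this question for every fixed lag and every choice of weights. The law of the observed data determines two numbers $\slo\le\shi$. They are the smallest and largest randomization standard deviations of an optimally adjusted estimator that are compatible with that law. We prove three things.

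First, both numbers matter. Carryover allows the variance to move between $\slo^2$ and $\shi^2$ in response to the estimation error, without changing the law of the data at all. The limit laws of the error form exactly the family behind Peng's $G$-normal distribution. Second, every valid interval, whatever estimator it uses, needs an asymptotic half-length of at least $\kappa_\alpha(\slo,\shi)/\sqrt T$, where $\kappa_\alpha$ is determined by the least concentrated members of that family. Third, for any $\delta>0$, one interval is valid in finite samples for all potential outcomes and has half-length at most $(\kappa_\alpha+\delta)/\sqrt T$ at every ergodic law. No mixing condition is needed.

The answer differs from the classical one in form. Whenever $\slo<\shi$, no valid interval is as short as the normal interval based on $\shi$. When $\slo=0<\shi$, the $95\%$ normal interval can have coverage $90\%$, and adding independent noise to the estimator makes a \emph{shorter} valid interval possible.

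Throughout, outcomes are bounded and the design is known, continuous, probabilistic and of finite memory. Stationarity and ergodicity are used to measure length and never to obtain coverage.

Section \ref{s:paths} sets out the experiment and Section \ref{s:effects} the estimands. Section \ref{s:est} introduces the estimator and the variance band. Section \ref{s:inf} contains the main theorems. Section \ref{s:other} relates them to earlier work, and Section \ref{s:conc} concludes. The longer proofs are in the Appendix.

\section{Treatment paths and potential outcomes}\label{s:paths}

At time $t=1,\dots,T$ the unit receives $W_t\in\{0,1\}$ and then yields $Y_t=Y_t(W_{1:t})$. Write $O_t=(W_t,Y_t)$. Fix a lag $p\ge0$ and a design memory $r_0\ge0$, and put $r=r_0+p$. We suppose that $r$ start-up observations $O_{1-r:0}$ are available, for instance from the opening periods of the experiment. A \emph{schedule} consists of these observations and all the potential outcomes $Y_t(w_{1:t})$, for $t\le T$ and $w_{1:t}\in\{0,1\}^t$.

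\begin{assumption}[Bounded outcomes]\label{a:1}
The potential outcomes lie in a known compact subset $\mathcal Y$ of a Euclidean space.
\end{assumption}

The set $\mathcal Y$ may be finite, and some coordinates may be covariates or secondary outcomes. Nothing else is assumed about the schedule.

\begin{assumption}[Design]\label{a:2}
Given the schedule and $W_{1:t-1}$, the unit is treated with probability $\rho_t=\rho(O_{t-r_0:t-1})$, where $\rho$ is a known continuous function with values in $(0,1)$.
\end{assumption}

Both assumptions are in force throughout. Bernoulli experiments have $r_0=0$. We write $\Pr^R$ and $\E^R$ for probabilities and means over the randomization with the schedule held fixed. The information $\F_t$ consists of the schedule and $W_{1:t}$.

To compare lengths we need to say what the observed data look like.

\begin{definition}
A law $P$ for $(O_t)_{t\in\mathbb Z}$ is \emph{admissible} if it is stationary and ergodic and $P(W_t=1\mid O_{<t})=\rho_t$. A random schedule, drawn before the experiment, \emph{generates} $P$ if the resulting data $O_{1-r:T}$ have the law given by $P$.
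\end{definition}

Any law in which the treatments follow the design can be generated. Work down the tree of treatment paths, and draw each potential outcome from the conditional law of $Y_t$ given the treatments and outcomes on its branch. This construction makes different branches conditionally independent. The data are silent about that dependence, so there are usually many other choices.

\section{Causal effects}\label{s:effects}

\begin{definition}
For fixed weights $c_w$, $w\in\{0,1\}^{p+1}$, let
\[
\tau_t=\sum_{w}c_w'\,Y_t(W_{1:t-p-1},w),\qquad \bar\tau=\frac1{T-p}\sum_{t=p+1}^T\tau_t .
\]
\end{definition}

This covers the lag $p$ effects of Bojinov and Shephard (2019) with any weights. Replacing $p$ by $p+q$ covers their $q$ step effects, apart from the first $q$ terms. For scalar outcomes, uniform weights are $c_w=(2w_1-1)/2^p$, and $p=0$ gives the contemporaneous effect. The Horvitz--Thompson estimator of $\tau_t$ is
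\[
\hat\tau_t=\frac{c_{W_{t-p:t}}'Y_t}{\prod_{s=t-p}^t\rho_s^{W_s}(1-\rho_s)^{1-W_s}},
\]
and $\E^R(\hat\tau_t\mid\F_{t-p-1})=\tau_t$ for $t>p$.

\begin{example}\label{e:1}
Take the contemporaneous effect and fair coins, and let $\xi_1,\xi_2,\dots$ be independent random signs drawn in advance. Schedule A has $Y_t(w_{1:t})=\xi_t$, and schedule B has $Y_t(w_{1:t})=(2w_t-1)\xi_t$. The error $\hat\tau_t-\tau_t$ is $\pm2$ under A and $0$ under B.

Now follow A until the cumulative error first exceeds $1.96\times2\sqrt T$ in absolute value, and follow B afterwards. The switch depends only on the signs and on earlier treatments, so this is a schedule. In all three cases the observed outcomes are independent signs, independent of the treatments. Since $\hat\tau_t^2=4$, the usual conservative interval is $T^{-1}\sum\hat\tau_t\pm1.96\times2/\sqrt T$. Under the third schedule it misses $\bar\tau$ with limiting probability $\Pr(\max_{u\le1}|B_u|\ge1.96)\approx0.10$, where $B$ is Brownian motion.
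\end{example}

The example shows that one interval fails. The rest of the paper determines what any interval can achieve.

\section{Experiments and estimation}\label{s:est}

\subsection{The estimator and its error}

For $p\ge1$ neighboring errors $\hat\tau_t-\tau_t$ share treatments and may be correlated, so we regroup them by the treatment that causes them. Put
\[
\varepsilon_s=\frac{W_s-\rho_s}{\sqrt{\rho_s(1-\rho_s)}},\qquad R_s=\varepsilon_s\sum_{t=s}^{s+p}\hat\tau_t,\qquad d_s=\E^R(R_s\mid\F_{s-1}).
\]
The variable $R_s$ is observed at time $s+p$, and $|R_s|\le C_0$ for a known constant $C_0$. The variable $d_s$ involves missing potential outcomes. As $W_s$ is binary,
\[
\hat\tau_t-\tau_t=\sum_{s=t-p}^t\varepsilon_s\,\E^R(\varepsilon_s\hat\tau_t\mid\F_{s-1}),
\]
so the total error is $\sum_sd_s\varepsilon_s$ up to bounded end terms.

The observable part of $d_s$ can be removed, as with proxy outcomes. Under $P$ the best proxy in mean square is $g_s=\E_P(R_s\mid O_{<s})$, and it can be learned.

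\begin{lemma}[Learning the proxy]\label{l:proxy}
There are functions $\hat g_s$ of $O_{1-r:s-1}$, bounded by $C_0$, such that $T^{-1}\sum_{s\le T}\E_P(\hat g_s-g_s)^2\to0$ for every admissible $P$.
\end{lemma}

Proof. See Appendix \ref{p:proxy}.

\medskip
Our estimator and its scaled error are
\[
\tilde\tau=\frac1{T-p}\Big(\sum_{t=p+1}^T\hat\tau_t-\sum_{s=1}^{T-p}\hat g_s\varepsilon_s\Big),\qquad X_T=\sqrt T(\tilde\tau-\bar\tau).
\]
Uniformly over schedules,
\begin{equation}\label{eq:mart}
(T-p)(\tilde\tau-\bar\tau)=\sum_{s=1}^{T-p}(d_s-\hat g_s)\varepsilon_s+O(1).
\end{equation}
The sum is a martingale with bounded increments. Over a stretch $I$ of consecutive periods, its average conditional variance is
\[
V(I)=\frac1{|I|}\sum_{s\in I}(d_s-\hat g_s)^2 .
\]

\subsection{The variance band}

A \emph{configuration} $\xi$ of order $n$ is a schedule for an experiment with $n+p$ periods. Configurations form a compact space. Running the design on $\xi$ produces a \emph{window} $O_{1-r:n+p}$, whose law we denote by $\Lambda(\xi)$. Let $v_n(\xi)=n^{-1}\sum_{s=1}^n\E^Rd_s^2$. Both $\Lambda$ and $v_n$ are continuous.

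A law $\mu$ on configurations is a \emph{completion} of a window law $Q$ if $\Lambda\mu:=\int\Lambda(\xi)\,\mu(d\xi)$ equals $Q$. Let $\underline v_n(Q)$ and $\overline v_n(Q)$ be the minimum and maximum of $\int v_n\,d\mu$ over the completions of $Q$.

\begin{definition}
For an admissible $P$ with window laws $P_n$, the \emph{variance band} is $[\slo^2,\shi^2]$, where
\[
\slo^2=\sup_n\underline v_n(P_n)-\E_Pg_1^2,\qquad \shi^2=\inf_n\overline v_n(P_n)-\E_Pg_1^2 .
\]
\end{definition}

\begin{example}\label{e:2}
Take the contemporaneous effect and scalar outcomes. Let $F_w$ be the law of $Y_1$ given $O_{\le0}$ and $W_1=w$, and let $S_w^2$ be its variance. Appendix \ref{p:band} shows that, with $U$ uniform on $(0,1)$,
\[
\shi^2=\E_P\Big[\frac{1-\rho_1}{\rho_1}S_1^2+\frac{\rho_1}{1-\rho_1}S_0^2+2\,\mathrm{Cov}\{F_1^{-1}(U),F_0^{-1}(U)\}\Big].
\]
The same formula with $F_0^{-1}(1-U)$ gives $\slo^2$. Hence $\slo<\shi$ exactly when, with positive probability, neither $F_0$ nor $F_1$ is a point mass. With fair coins, $\slo=0$ if $F_0$ is symmetric and $F_1$ is a translate of it.
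\end{example}

\begin{example}
(continuing Example \ref{e:1}). Keep the same observed law and take any lag $p$ with uniform weights. Then $g_s=0$. Schedule A has $d_s^2=4$, while $Y_t(w_{1:t})=(2w_{t-p}-1)\xi_t$ has $d_s=0$. So $\slo=0$ and $\shi\ge2$ at every lag.
\end{example}

The band has a sample version. For each $n$, fix a sequence $h_{n,1},h_{n,2},\dots$ that is dense in the unit ball of continuous functions on windows. Let $\mathcal M_n(I)$ be the set of laws $\mu$ with
\[
\Big|\int h_{n,i}\,d\Lambda\mu-\frac1{|I|}\sum_{t\in I}h_{n,i}(O_{t-r:t+n+p-1})\Big|\le T^{-1/4}\quad\text{for all }i\le\log T .
\]
Put $\hat\gamma(I)=|I|^{-1}\sum_{s\in I}(2\hat g_sR_s-\hat g_s^2)$. Let $\mathcal B(I)$ be the set of $x\in[0,4C_0^2]$ such that, for every $n\le\log T$, some $\mu\in\mathcal M_n(I)$ satisfies
\[
\Big|\int v_n\,d\mu-\hat\gamma(I)-x\Big|\le T^{-1/4}.
\]
This is a closed interval, possibly empty, that depends only on the data.

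\begin{lemma}[Properties of the sample band]\label{l:band}
Let $|I|/T$ be bounded away from zero, and let $I$ end at least $\lceil\log T\rceil+p$ periods before $T$.
\begin{enumerate}
\item[(i)] $\Pr^R\{V(I)\in\mathcal B(I)\}\to1$ uniformly over schedules.
\item[(ii)] For every admissible $P$ we have $0\le\slo^2\le\shi^2$, and under $P$ the endpoints of $\mathcal B(I)$ converge in probability to $\slo^2$ and $\shi^2$.
\end{enumerate}
\end{lemma}

Proof. See Appendix \ref{p:band}.

\section{Experiments and randomization inference}\label{s:inf}

\subsection{Limit laws}

For $0\le a\le b$, let $\G(a,b)$ be the weakly closed convex hull of the laws of $\int_0^1\sigma_u\,dB_u$, where $\sigma$ is progressively measurable with values in $[a,b]$. Second moments are bounded, so this set is weakly compact. It is a single normal law when $a=b$.

\begin{theorem}[All limit laws]\label{t:laws}
Let $P$ be admissible. For any sequence of random schedules that generate $P$, the laws of $X_T$ are tight and all their limit points lie in $\G(\slo,\shi)$. Every member of $\G(\slo,\shi)$ is the limit for some such sequence.
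\end{theorem}

Proof. See Appendix \ref{p:hidden}.

\medskip
The data have the same law in all these cases, so no diagnostic can tell whether the normal approximation holds.

Theorem \ref{t:laws} concerns one estimator. Another procedure might use the data to predict $X_T$ and correct for it. The next lemma, which is the central step of the paper, rules this out. Write $\mathsf d$ for the bounded Lipschitz distance between laws.

\begin{lemma}[The error can be hidden]\label{l:hidden}
Let $P$ be admissible, $\nu\in\G(\slo,\shi)$ and $\eta>0$. There is a sequence of random schedules under which the law of the data is contiguous to $P$ and
\[
\limsup_{T\to\infty}\ \E\,\mathsf d\{\mathcal L(X_T\mid O_{1-r:T}),\,\nu\}\le\eta .
\]
\end{lemma}

Proof. See Appendix \ref{p:hidden}.

\subsection{The shortest honest interval}

Fix $\alpha\in(0,1)$. An interval $C_T$ may depend on the data and on an independent random draw.

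\begin{definition}
$C_T$ is \emph{honest} if $\liminf_T\inf\Pr^R(\bar\tau\in C_T)\ge1-\alpha$, the infimum being over all schedules. It has \emph{half-length at most $\ell$ at $P$} if $P(\sqrt T\,|C_T|\le2\ell)\to1$.
\end{definition}

Let $K_\nu(\ell)=\sup_u\nu[u-\ell,u+\ell]$ be the concentration function of $\nu$. Define
\[
K_{a,b}(\ell)=\inf_{\nu\in\G(a,b)}K_\nu(\ell),\qquad \kappa_\alpha(a,b)=\inf\{\ell\ge0:K_{a,b}(\ell)\ge1-\alpha\}.
\]

\begin{theorem}[Lower bound]\label{t:lower}
If an honest interval has half-length at most $\ell$ at an admissible $P$, then $\ell\ge\kappa_\alpha(\slo,\shi)$.
\end{theorem}

Proof. Suppose $\ell<\ell'<\kappa_\alpha(\slo,\shi)$, and choose $\nu\in\G(\slo,\shi)$ with $K_\nu(\ell')<1-\alpha$. Use the random schedules of Lemma \ref{l:hidden}. By contiguity, $\sqrt T|C_T|\le2\ell$ with probability tending to one. On that event, coverage requires $|X_T-u|\le\ell$, where $u$ is determined by the data and the independent draw. Place a Lipschitz function between the indicators of $[u-\ell,u+\ell]$ and $[u-\ell',u+\ell']$. This bounds the upper limit of the coverage by $K_\nu(\ell')+C\eta$, where $C$ depends only on $\ell'-\ell$. For small $\eta$ this is below $1-\alpha$. Coverage under a random schedule is an average of coverages under fixed schedules, so $C_T$ is not honest. $\square$

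\begin{theorem}[Attainment]\label{t:upper}
For every $\delta>0$ there is a randomized interval $C_T$, not depending on $P$, with the following properties.
\begin{enumerate}
\item[(i)] $\Pr^R(\bar\tau\in C_T)\ge1-\alpha$ for every $T>p$ and every schedule.
\item[(ii)] $\sqrt T|C_T|$ is bounded by a constant.
\item[(iii)] At every admissible $P$, its half-length is at most $\kappa_\alpha(\slo,\shi)+\delta$.
\end{enumerate}
\end{theorem}

Proof. See Appendix \ref{p:upper}.

\medskip
The interval is built in three stages. An opening stretch of the experiment proposes a band $[a^2,b^2]$. The later stretches check, through $\mathcal B(I)$, that the variance has stayed inside it. If it has, the interval has half-length just above $\kappa_\alpha(a,b)/\sqrt T$, and its center is $\tilde\tau$ moved by an independent random amount. If not, a wider interval is reported.

\subsection{The critical value}

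Define $z_\alpha$ and $q_\alpha$ by $\Pr(|B_1|\ge z_\alpha)=\alpha$ and $\Pr(\max_{u\le1}|B_u|\ge q_\alpha)=\alpha$. At $\alpha=0.05$ they are $1.960$ and $2.241$. Note that $\kappa_\alpha(a,b)=b\,\kappa_\alpha(a/b,1)$ for $b>0$.

\begin{theorem}[Size of the bound]\label{t:kappa}
\begin{enumerate}
\item[(i)] $\kappa_\alpha(b,b)=z_\alpha b$, and $\kappa_\alpha(a,b)>z_\alpha b$ whenever $a<b$.
\item[(ii)] If $\alpha\le1/2$, then $\kappa_\alpha(a,b)\le\kappa_\alpha(0,b)\le b\sqrt{q_\alpha^2-\pi/8}$.
\item[(iii)] $2.00<\kappa_{0.05}(0,1)<2.16$.
\item[(iv)] Suppose $P$ is admissible with $\slo=0$. If an honest interval centered at $\tilde\tau$ has half-length at most $\ell$ at $P$, then $\ell\ge q_\alpha\shi$.
\end{enumerate}
\end{theorem}

Proof. See Appendix \ref{p:kappa}.

\medskip
By (i), the possibility of a small variance makes honest intervals longer. An error that has wandered outside the interval can be kept there by lowering the variance. By (ii) and (iv), when $\slo=0<\shi$ and $\alpha\le1/2$ it is strictly suboptimal to center the interval at $\tilde\tau$. A random shift helps because the schedule cannot depend on where the endpoints will fall.

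\section{Connection to other work}\label{s:other}

\subsection{Neyman, Robins, Aronow et al}

Neyman (1923) observed that the randomization variance depends on the unobserved association between potential outcomes, and bounded it. For experiments without interference, Robins (1988) gave the sharp bound for binary outcomes, and Aronow, Green and Lee (2014) gave it in general. Imbens and Menzel (2021) base a bootstrap on the same extremal coupling. The formula in Example \ref{e:2} is the conditional version of these bounds. In those settings the variance is fixed before the randomization and the limit is normal, so the upper bound is enough.

\subsection{Bojinov, Shephard et al}

The framework, the estimands, the estimator $\hat\tau_t$ and the use of proxies come from Bojinov and Shephard (2019). Bojinov, Rambachan and Shephard (2021) extend them to panels. Example \ref{e:1} does not contradict the central limit theorem of the first paper, which assumes that the average conditional variance converges. It shows that the assumption cannot be dropped or checked.

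Ham, Bojinov, Lindon and Tingley (2022) give design based confidence sequences that allow carryover, and Li and Zhao (2026) develop design based normal theory for adaptive experiments. Lin and Ding (2025) and Park and Wager (2026) obtain conservative variance estimators for time series when carryover decays. Vovk and Wang (2026) prove that an iterated logarithm term is unavoidable in a different adaptive setting. We know of no earlier sharp bound on interval length under unrestricted carryover.

\subsection{Peng's $G$-normal distribution}

The family $\G(a,b)$ and the central limit theorem for uncertain variances are due to Peng (2019) and Denis, Hu and Peng (2011). Peng and Zhou (2020) showed that choosing the variances of successive observations adaptively inflates the size of normal tests. That is the mechanism in Example \ref{e:1}. Their variances belong to the observed data, whereas ours change with the law of the data held fixed. The idea of an adversary who exploits past assignments goes back to Blackwell and Hodges (1957).

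\subsection{Other methods that we use}

Lemma \ref{l:proxy} is a standard consequence of prediction with expert advice; see Gy\"orfi and Lugosi (2002) and Cesa-Bianchi and Lugosi (2006). Diffuse normal priors on local alternatives are the classical route to minimax bounds (Le Cam and Yang, 2000). Here they serve to conceal a martingale whose variance is being controlled.

\section{Conclusion}\label{s:conc}

For bounded outcomes, a fixed lag and a known design satisfying Assumption \ref{a:2}, the best asymptotic half-length of an honest interval at an ergodic law is $\kappa_\alpha(\slo,\shi)/\sqrt T$. One procedure comes within any prescribed tolerance of it at all such laws. The bound depends on both ends of the variance band, and it agrees with normal theory only when they coincide.

Some things remain open. We have bounds on $\kappa_\alpha$ but no closed form. Theorem \ref{t:upper} gives no rate of convergence, and the optimization behind $\mathcal B(I)$ grows quickly with $n$, so practical versions at positive lags need further work. Our length criterion is a bound that holds with probability tending to one. Expected length may lead to a different constant.

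\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M., D. P. Green and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.

Blackwell, D. and J. L. Hodges (1957). Design for the control of selection bias. \emph{Annals of Mathematical Statistics} 28, 449--460.

Bojinov, I., A. Rambachan and N. Shephard (2021). Panel experiments and dynamic causal effects: a finite population perspective. \emph{Quantitative Economics} 12, 1171--1196.

Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association} 114, 1665--1682. arXiv:1706.07840.

Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Denis, L., M. Hu and S. Peng (2011). Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Analysis} 34, 139--161.

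Gy\"orfi, L. and G. Lugosi (2002). Strategies for sequential prediction of stationary time series. In \emph{Modeling Uncertainty}. Kluwer.

Ham, D. W., I. Bojinov, M. Lindon and M. Tingley (2022). Design-based confidence sequences. arXiv:2210.08639.

Imbens, G. and K. Menzel (2021). A causal bootstrap. \emph{Annals of Statistics} 49, 1460--1488.

Le Cam, L. and G. L. Yang (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

Li, X. and A. Zhao (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Lin, Z. and P. Ding (2025). Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.

Park, B. and S. Wager (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

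Peng, S. (2019). \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.

Peng, S. and Q. Zhou (2020). A hypothesis-testing perspective on the $G$-normal distribution theory. \emph{Statistics and Probability Letters} 156, 108623.

Robins, J. M. (1988). Confidence intervals for causal parameters. \emph{Statistics in Medicine} 7, 773--785.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.

Vovk, V. and R. Wang (2026). Confidence intervals for causal effects in sequential decision making. arXiv:2605.25687.
\par\endgroup

\appendix
\section{Appendix}

Unless stated otherwise, $C$ denotes a constant that depends only on $\mathcal Y$, $\rho$, $p$ and the weights.

\subsection{Proof of Lemma \ref{l:proxy}}\label{p:proxy}

Take predictors $h_1,h_2,\dots$ that are uniformly dense among the continuous functions of finitely many past observations with values in $[-C_0,C_0]$. Each predicts zero until its arguments are available. Treat the residue classes of $s$ modulo $p+1$ separately, so that the earlier values of $R$ in the class are known before period $s$.

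Let $\hat g_s$ be the average of the predictions with weights proportional to $2^{-i}\exp\{-L_i/(8C_0^2)\}$, where $L_i$ is the squared error accumulated by $h_i$ in the class. The map $x\mapsto\exp\{-(x-y)^2/(8C_0^2)\}$ is concave for $x,y\in[-C_0,C_0]$. Jensen's inequality, applied to the total weight at each step, shows that the squared error of $\hat g$ exceeds that of $h_i$ by at most $8C_0^2\,i\log2$ in each class.

Take expectations and use the orthogonality of $R_s-g_s$ to the past. This gives
\[
\limsup_T\frac1T\sum_{s\le T}\E_P(\hat g_s-g_s)^2\le\inf_i\E_P\{h_i(O_{\le0})-g_1\}^2=0.\qquad\square
\]

\subsection{Proof of Lemma \ref{l:band}}\label{p:band}

\paragraph{Step 1: part (i).}
If $U_t$ is bounded and $\F_{t+k}$-measurable, the variables $U_t-\E^R(U_t\mid\F_{t-1})$ are uncorrelated at distances greater than $k$. Their average over $I$ therefore has second moment $O\{(k+1)/T\}$.

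Let $\xi_t$ be the configuration of order $n$ faced at time $t$. It consists of the last $r$ observations and the next $n+p$ levels of the schedule below $W_{1:t-1}$, so it is $\F_{t-1}$-measurable. Take for $U_t$ in turn
\[
h_{n,i}(O_{t-r:t+n+p-1}),\qquad \frac1n\sum_{s=t}^{t+n-1}d_s^2,\qquad \hat g_tR_t .
\]
Their conditional means are $\int h_{n,i}\,d\Lambda(\xi_t)$, $v_n(\xi_t)$ and $\hat g_td_t$. There are $O(\log^2T)$ choices, each with $k=O(\log T)$. By Chebyshev's inequality, with probability $1-O(T^{-1/2}\log^3T)$ all the centered averages are at most $T^{-1/4}/4$ in absolute value.

On this event the empirical law $\hat\mu$ of $(\xi_t)_{t\in I}$ belongs to $\mathcal M_n(I)$, and
\[
\Big|\int v_n\,d\hat\mu-\hat\gamma(I)-V(I)\Big|\le\tfrac34T^{-1/4}+O(n/T)
\]
for every $n\le\log T$. This proves (i).

\paragraph{Step 2: the sample band is not too wide.}
Under $P$, the ergodic theorem and Lemma \ref{l:proxy} show that the sample average of each $h_{n,i}$ tends to $\int h_{n,i}\,dP_n$ and that $\hat\gamma(I)\to\E_Pg_1^2$, in probability. Fix $n$ and $\eta>0$. By compactness, if $\Lambda\mu$ matches $P_n$ closely enough on finitely many $h_{n,i}$, then $\int v_n\,d\mu$ is within $\eta$ of $[\underline v_n(P_n),\overline v_n(P_n)]$. As $n$ is arbitrary, for every $\eta>0$,
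\begin{equation}\label{eq:outer}
P\{\mathcal B(I)\subseteq[\slo^2-\eta,\shi^2+\eta]\}\to1 .
\end{equation}

\paragraph{Step 3: conditioning on the past.}
Let $Q_1$ be the conditional law under $P$ of $O_{1-r:n+p}$ given $O_{\le0}$. We claim that, for every $n$,
\begin{equation}\label{eq:cond}
\E_P\,\overline v_n(Q_1)\ge\shi^2+\E_Pg_1^2,\qquad \E_P\,\underline v_n(Q_1)\le\slo^2+\E_Pg_1^2 .
\end{equation}
Take $N>n$ and a completion that attains $\overline v_N(P_N)$. For $0\le t\le N-n$, condition on $O_{1-r:t}$. The conditional law of the configuration faced at time $t+1$ is a completion of the conditional law $Q^{(t)}$ of its window. Hence
\[
\frac1n\sum_{s=t+1}^{t+n}\E d_s^2\le\E_P\,\overline v_n(Q^{(t)}).
\]
The average of the left side over $t$ is $\overline v_N(P_N)+O(n/N)$. Letting $N\to\infty$ gives $\shi^2+\E_Pg_1^2\le\limsup_t\E_P\,\overline v_n(Q^{(t)})$.

By stationarity, $Q^{(t)}$ is distributed as the conditional law of $O_{1-r:n+p}$ given $O_{1-r-t:0}$. By martingale convergence, the latter tends weakly to $Q_1$ almost surely. The function $\overline v_n$ is bounded, and it is upper semicontinuous by compactness. Fatou's lemma gives the first inequality in \eqref{eq:cond}. The second is symmetric.

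\paragraph{Step 4: two extreme schedules.}
Cut time into blocks of $n'=n+p$ periods. Let $Q_k$ be the conditional law under $P$ of the window of block $k$, given all earlier observations. Let $\mu_k^+$ and $\mu_k^-$ be completions that attain $\overline v_n(Q_k)$ and $\underline v_n(Q_k)$, chosen as fixed measurable functions of $Q_k$.

Draw $O_{\le0}$ from $P$, and at the start of each block draw its configuration from $\mu_k^+$. If the uniform variables that drive these draws are generated in advance, this recipe assigns outcomes to every treatment path. It is thus a random schedule, and it generates $P$. Call it the plus schedule, and define the minus schedule in the same way from $\mu_k^-$.

The \emph{block error} is
\[
e_k=\sum_s(d_s-g_s)\varepsilon_s,
\]
summed over the first $n$ periods of block $k$. It is determined by the observed past and by the configuration and treatments of that block. Let $\mathcal I$ be the $\sigma$-field of observable events that are invariant under a shift of $n'$ periods. Up to null sets it is contained in $\sigma(O_{\le0})$. Put $s_\pm^2=\E(e_1^2\mid\mathcal I)/n'$ under the two schedules.

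By Lemma \ref{l:proxy}, the martingale law of large numbers and the ergodic theorem, under the respective schedules,
\begin{equation}\label{eq:V}
s_\pm^2-o_p(1)\le V(I)\le s_\pm^2+Cp/n+o_p(1).
\end{equation}
With part (i) and \eqref{eq:outer}, this gives $s_+^2\le\shi^2$ and $s_-^2\ge\slo^2-Cp/n$ almost surely.

Next, $\E(d_sg_s)=\E(R_sg_s)=\E g_s^2$. So \eqref{eq:cond} gives $\E s_+^2\ge(n/n')\shi^2$ and $\E s_-^2\le(n/n')\slo^2$. In particular $\slo^2\ge0$, and
\begin{equation}\label{eq:extreme}
\E|s_+^2-\shi^2|+\E|s_-^2-\slo^2|\le Cp/n .
\end{equation}
The band $\mathcal B(I)$ has the same law under both schedules, and under each it contains $V(I)$ with probability tending to one. Combining \eqref{eq:outer}, \eqref{eq:V} and \eqref{eq:extreme}, and letting $n\to\infty$, proves (ii). $\square$

\medskip
For Example \ref{e:2}, take $p=0$ and $n=1$ in \eqref{eq:extreme}. Then $\shi^2$ and $\slo^2$ are the means of the largest and smallest conditional variances of
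\[
d_1=\sqrt{\rho_1(1-\rho_1)}\,\Big\{\frac{Y_1(1)}{\rho_1}+\frac{Y_1(0)}{1-\rho_1}\Big\}
\]
over couplings of $F_1$ and $F_0$. By the Fr\'echet--Hoeffding inequality, these come from the comonotone and countermonotone couplings.

\subsection{Two consequences of Peng's theorem}\label{p:peng}

Write $\mathcal E_{a,b}f=\max_{\nu\in\G(a,b)}\int f\,d\nu$. We use the central limit theorem of Peng (2019, Chapter 2), with the representation of its limit in Denis, Hu and Peng (2011), in the following form.

\begin{quote}
Let $\mathcal D$ be a family of mean zero laws on $\mathbb R$ with uniformly bounded third absolute moments, whose variances have infimum $a^2\ge0$ and supremum $b^2$. Let $f$ be bounded and Lipschitz. Set $f_m=f$ and
\[
f_{j-1}(x)=\sup_{\lambda\in\mathcal D}\int f_j(x+y/\sqrt m)\,\lambda(dy),\qquad j=m,\dots,1 .
\]
Then $f_0(0)\to\mathcal E_{a,b}f$ as $m\to\infty$.
\end{quote}

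We also use a simple continuity property. Truncate the integrand $\sigma$ to $[a,b]$ and apply the It\^o isometry. This couples any member $X'$ of $\G(a',b')$ with a member $X$ of $\G(a,b)$ so that
\begin{equation}\label{eq:clip}
\E(X-X')^2\le\max(|a-a'|,|b-b'|)^2 .
\end{equation}

\paragraph{An upper bound.}
Divide the sample into stretches $I_0,\dots,I_m$ of the largest possible common length $L$, each followed by a gap of $\lceil\log T\rceil+p$ periods. Let
\[
X^*=\frac1{\sqrt{mL}}\sum_{j=1}^m\sum_{s\in I_j}(d_s-\hat g_s)\varepsilon_s .
\]
By \eqref{eq:mart}, for each $m$ and all large $T$, uniformly over schedules,
\begin{equation}\label{eq:star}
\E^R(X_T-X^*)^2\le C/m .
\end{equation}

\begin{lemma}\label{l:comp}
Fix $0\le a\le b$ and a bounded Lipschitz $f\ge0$. Let $A$ be the event that $V(I_j)\in[a^2,b^2]$ for $j=1,\dots,m$. Given the history before $I_1$, the conditional mean of $f(X^*)1_A$ is at most $\mathcal E_{a,b}f+\eta_m$. Here $\eta_m\to0$, and $\eta_m$ does not depend on $T$ or the schedule.
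\end{lemma}

Proof. In stretch $j$, stop the sum just before its accumulated conditional variance would exceed $Lb^2$. Let $Lu_j$ be the variance accumulated by the stopped sum. Divide that sum by $\sqrt L$ and add $\{(a^2-u_j)_+\}^{1/2}$ times an independent standard normal variable. Call the result $\zeta_j$.

Given the past, $\zeta_j$ has mean zero, and its variance is the conditional mean of $\max(u_j,a^2)$, which lies in $[a^2,b^2]$. By Burkholder's inequality its third absolute moment is bounded. On $A$ nothing has been stopped or added, so $X^*=m^{-1/2}\sum_j\zeta_j$. Backward induction bounds the mean of $f(m^{-1/2}\sum_j\zeta_j)$ by $f_0(0)$, with $\mathcal D$ the family of all laws with these three properties. Peng's theorem completes the proof. $\square$

\paragraph{Switching rules.}
A \emph{switching rule} with $m$ steps first draws a label from a finite set. At step $j$ it chooses a sign $\chi_j\in\{+,-\}$ and then receives an increment. The probability of each sign depends on the label and the earlier signs, and is a Lipschitz function of the earlier increments. The output is $m^{-1/2}$ times the sum of the increments.

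Let $\mathcal W$ be the set of output laws, over all $m$ and all rules, when the increment is a fresh $N(0,b^2)$ draw after a plus and a fresh $N(0,a^2)$ draw after a minus.

\begin{lemma}\label{l:switch}
The weak closure of $\mathcal W$ contains $\G(a,b)$.
\end{lemma}

Proof. A rule with $m$ steps can be run with any multiple of $m$ steps, and the label allows mixing, so $\mathcal W$ is convex. Apply Peng's recursion with $\mathcal D=\{N(0,a^2),N(0,b^2)\}$. Its value $f_0(0)$ is approached by rules whose probabilities are steep Lipschitz functions of the difference between the two continuation values. So $\sup_{\mathcal W}\int f\ge\mathcal E_{a,b}f$ for every bounded Lipschitz $f$. The Hahn--Banach theorem gives the claim. $\square$

\subsection{Proofs of Lemma \ref{l:hidden} and Theorem \ref{t:laws}}\label{p:hidden}

Choose a switching rule, with $m$ steps say, whose output law for $(a,b)=(\slo,\shi)$ is close to $\nu$. Take a large $n$, and use the blocks of Step 4 in Appendix \ref{p:band}. Group them into $m$ epochs of $M=n'\lfloor T/(mn')\rfloor$ periods. The rule will choose between the plus and minus completions in each epoch. We first perturb these completions so that the data reveal almost nothing about the error.

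We condition throughout on $O_{\le0}$, which makes $\mathcal I$-measurable limits constant. By convexity of $\mathsf d$, it is enough to prove Lemma \ref{l:hidden} with $O_{\le0}$ counted as part of the data.

\paragraph{Step 1: the visible part of the error is a valid score.}
Let $\gamma_k^\pm$ be the conditional mean of $e_k$ under $\mu_k^\pm$, given the observations up to the end of block $k$. Put $\gamma_k=(\gamma_k^+,\gamma_k^-)'$. Under $P$ these are bounded, stationary martingale differences. For each period $s$ in block $k$ we claim that
\begin{equation}\label{eq:score}
\E_P(\gamma_k\mid O_{<s},W_s)=\E_P(\gamma_k\mid O_{<s}).
\end{equation}
Consider the terms of $e_k$. Those after $s$ have mean zero given $\F_s$ and the observed past. Those before $s$ are conditionally independent of $W_s$ given $O_{<s}$, by Assumption \ref{a:2}. The term at $s$ has conditional mean $\varepsilon_s\{\E(d_s\mid O_{<s})-g_s\}$. This is zero because $\E(d_s\mid O_{<s})=\E(R_s\mid O_{<s})=g_s$.

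By \eqref{eq:score}, the treatments still follow the design under any law of the form $(1+x'\gamma_k)Q_k$ with positive density. Every such law therefore has a completion.

\paragraph{Step 2: the random schedule.}
Draw $\theta_1,\dots,\theta_m$ independently from $N(0,H^2I_2)$, where $H$ is large. For a block $k$ in epoch $j$ put
\[
Q_k^\theta=(1+M^{-1/2}\theta_j'\gamma_k)Q_k .
\]
Let $C_1>0$ be at least twice the bound on $|\gamma_k|$, and set $\beta=C_1|\theta_j|/\sqrt M$. If $\beta>1/2$ we leave the epoch unperturbed; this event has vanishing probability. Otherwise
\[
Q_k^\theta=(1-\beta)Q_k+\beta Q_k',\qquad Q_k'=\Big(1+\frac{\theta_j'\gamma_k}{C_1|\theta_j|}\Big)Q_k .
\]
Let $\mu_k'$ be the completion of $Q_k'$ constructed in Section \ref{s:paths}. Then
\[
\mu_k^{\pm,\theta}=(1-\beta)\mu_k^\pm+\beta\mu_k'
\]
are two completions of the \emph{same} law $Q_k^\theta$.

In epoch $j$, draw each configuration from $\mu_k^{\chi_j,\theta}$. The sign $\chi_j$ comes from the switching rule, whose increments are the values of $M^{-1/2}\sum_ke_k$ in the earlier epochs. The boundedly many periods left at the end use $\mu_k^+$. As before, this defines a random schedule.

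Given $\theta$, the law of each window does not depend on the signs or on earlier configurations. We may therefore draw all the data first, and then draw each configuration from its conditional law given its window. Do this independently for both signs, obtaining block errors $e_k^+$ and $e_k^-$. Put
\[
X_j^\pm=M^{-1/2}\sum_{k\in\text{epoch }j}e_k^\pm .
\]
The actual increments are the $X_j^{\chi_j}$.

\paragraph{Step 3: the law of the data.}
Let $G_j=M^{-1/2}\sum_k\gamma_k$, summed over epoch $j$, and let $\Sigma=\E_P(\gamma_1\gamma_1'\mid\mathcal I)/n'$. The likelihood ratio of the data given $\theta$, relative to $P$, is $L_T(\theta)=\prod_j\prod_k(1+M^{-1/2}\theta_j'\gamma_k)$. For each $\theta$ its second moment under $P$ is bounded in $T$. So these laws are contiguous to $P$, and by dominated convergence so is their mixture over $\theta$.

Taylor's theorem and the ergodic theorem give, uniformly for $\theta$ in bounded sets,
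\begin{equation}\label{eq:lan}
\log L_T(\theta)=\sum_{j=1}^m\big(\theta_j'G_j-\tfrac12\theta_j'\Sigma\theta_j\big)+o_p(1).
\end{equation}
Given $\theta$, the conditional mean of $\gamma_k$ is $M^{-1/2}\Sigma_k\theta_j$, where $\Sigma_k=\int\gamma_k\gamma_k'\,dQ_k$. Also $M^{-1}\sum_k\Sigma_k\to\Sigma$ in each epoch. The martingale central limit theorem then shows that, given $\theta$, the vectors
\[
A_j=G_j-\Sigma\theta_j,\qquad j=1,\dots,m,
\]
are asymptotically independent $N(0,\Sigma)$.

\paragraph{Step 4: the error given $\theta$ and the data.}
Given its window, the conditional law of a configuration under $\mu_k^{\pm,\theta}$ is a mixture. It gives weight
\[
\frac{1-\beta}{1+M^{-1/2}\theta_j'\gamma_k}\ge1-2\beta
\]
to the conditional law under $\mu_k^\pm$. Hence we can couple $e_k^\pm$ with a block error $\tilde e_k^\pm$ from that unperturbed conditional law, so that the two differ with conditional probability at most $2\beta$.

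Given $\theta$ and the earlier blocks, $e_k^\pm$ has mean zero, as it does under any completion. The mean of $\tilde e_k^\pm$ is $M^{-1/2}(\Sigma_k\theta_j)^\pm$. Their difference has variance $O(\beta)$. It follows that
\begin{equation}\label{eq:split}
X_j^\pm=A_j^\pm+N_j^\pm+o_p(1),\qquad N_j^\pm=M^{-1/2}\sum_k(\tilde e_k^\pm-\gamma_k^\pm).
\end{equation}
Given $\theta$ and all the data, the summands in the $N_j^\pm$ are independent, bounded and centered. By the ergodic theorem and contiguity, the conditional variance of $N_j^\pm$ tends to $s_\pm^2-\Sigma_{\pm\pm}$. So, given $\theta$ and the data, the $N_j^\pm$ are asymptotically independent normal variables with these variances.

\paragraph{Step 5: averaging over $\theta$.}
Compare the posterior law of $\theta$ with the normal posterior obtained by dropping the remainder in \eqref{eq:lan}. Conditioned on any fixed ball, the two merge in total variation. The true posterior has small expected mass outside a large ball, because the prior does. The normal posterior also has small mass there with high probability, because the $G_j$ are tight. So the two posteriors merge in total variation, in probability.

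Put $\Gamma=\Sigma(I_2+H^2\Sigma)^{-1}$, and note that $\|\Gamma\|\le H^{-2}$. Under the normal posterior the $A_j$ are independent, with laws
\[
N\{(I_2+H^2\Sigma)^{-1}G_j,\ \Sigma-\Gamma\}.
\]
By Step 3, $G_j$ is asymptotically $N(0,\Sigma+H^2\Sigma^2)$, so the posterior mean is asymptotically $N(0,\Gamma)$.

Now let $T\to\infty$ and then $H\to\infty$, and use \eqref{eq:split}. Given the data, the pairs $(X_j^+,X_j^-)$ become independent across $j$, with normal margins $N(0,s_+^2)$ and $N(0,s_-^2)$. The convergence is in expected bounded Lipschitz distance. Dependence within a pair does not matter, since the rule chooses its sign before seeing either member.

\paragraph{Step 6: conclusion.}
By \eqref{eq:mart}, Lemma \ref{l:proxy} and contiguity,
\[
X_T=m^{-1/2}\sum_{j=1}^mX_j^{\chi_j}+Z_T+o_p(1).
\]
Here $Z_T$ collects the last $p$ periods of each block, and $\E Z_T^2\le Cp/n$. The output law of the rule is a Lipschitz function of the array $(X_j^\pm)$. By \eqref{eq:extreme}, $s_+^2$ and $s_-^2$ are close to $\shi^2$ and $\slo^2$ when $n$ is large. Choosing first the rule, then $n$, and then $H$ proves Lemma \ref{l:hidden}. $\square$

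\paragraph{Proof of Theorem \ref{t:laws}.}
Use the same construction with $\theta=0$. It generates $P$ exactly. By Steps 3 and 4, the pairs $(X_j^+,X_j^-)$ are asymptotically independent across $j$ with margins $N(0,s_\pm^2)$, now without conditioning on the data. Step 6 then makes the law of $X_T$ as close to $\nu$ as we wish. A diagonal sequence converges to $\nu$.

Conversely, take any random schedules that generate $P$. Tightness follows from \eqref{eq:mart}. Put $a^2=(\slo^2-\eta)_+$ and $b^2=\shi^2+\eta$. By Lemma \ref{l:band}, the event $A$ of Lemma \ref{l:comp} has probability tending to one. Apply that lemma and \eqref{eq:star}, let $m\to\infty$, and then let $\eta\to0$ using \eqref{eq:clip}. This gives $\limsup_T\E f(X_T)\le\mathcal E_{\slo,\shi}f$ for every bounded Lipschitz $f$. Since $\G(\slo,\shi)$ is closed and convex, it contains every limit point. $\square$

\subsection{Proof of Theorem \ref{t:upper}}\label{p:upper}

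\begin{lemma}\label{l:reg}
If $\ell>\kappa_\alpha(a,b)$, then $K_{a,b}(\ell)>1-\alpha$. The function $\kappa_\alpha$ is continuous.
\end{lemma}

Proof. The first claim is trivial for $b=0$. Let $b>0$, and suppose $K_{a,b}(\ell)\le1-\alpha$. Choose $\kappa_\alpha(a,b)<\ell_1<\ell_2<\ell$. By compactness, some $\nu\in\G(a,b)$ gives mass at most $1-\alpha$ to every open interval of length $2\ell$. Hence $K_\nu(\ell_2)\le1-\alpha$.

Let $X\sim\nu$, let $\zeta$ be an independent standard normal variable, and put $\lambda=\ell_1/\ell_2$. By Brownian scaling, the law $\nu'$ of $\lambda X+b\sqrt{1-\lambda^2}\,\zeta$ lies in $\G(a,b)$. The function $u\mapsto\nu'[u-\ell_1,u+\ell_1]$ is a Gaussian smoothing of a function that is at most $1-\alpha$ and vanishes at infinity. Its maximum is attained and is below $1-\alpha$. This contradicts $\ell_1>\kappa_\alpha(a,b)$.

By \eqref{eq:clip} and Chebyshev's inequality,
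\[
K_{a',b'}(\ell+\eta)\ge K_{a,b}(\ell)-\max(|a-a'|,|b-b'|)^2/\eta^2,
\]
and the same holds with the two pairs exchanged. Together with the first claim, this gives continuity. $\square$

\paragraph{The shifts.}
By uniform continuity, choose $\eta\in(0,1)$ so that moving $a^2$ and $b^2$ by at most $3\eta$ within $[0,4C_0^2+2]$ changes $\kappa_\alpha(a,b)$ by at most $\delta/2$. Consider the finitely many pairs $a^2\le b^2$ of multiples of $\eta$ in this range.

For each pair put $\ell_{a,b}=\kappa_\alpha(a,b)+\delta/2$. Let $\phi$ be a Lipschitz function with values in $[0,1]$, equal to one when $|x|\le\ell_{a,b}-\delta/4$ and to zero when $|x|\ge\ell_{a,b}$. Let $U$ range over random variables with finite support. The set $\G(a,b)$ is compact and convex, and the payoff below is continuous and affine in each law. So the minimax theorem of Sion (1958) and Lemma \ref{l:reg} give
\[
\sup_U\min_{\nu\in\G(a,b)}\int\E\phi(x-U)\,\nu(dx)\ \ge\ K_{a,b}(\ell_{a,b}-\delta/4)\ >\ 1-\alpha .
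\]
Hence there is a $U_{a,b}$ for which $f_{a,b}(x)=1-\E\phi(x-U_{a,b})$ satisfies $\mathcal E_{a,b}f_{a,b}<\alpha$. Define $\omega>0$ by $3\omega=\alpha-\max_{a,b}\mathcal E_{a,b}f_{a,b}$.

\paragraph{The interval.}
By \eqref{eq:mart}, $\E^RX_T^2\le C_2$ for a known constant $C_2$, all $T>p$ and all schedules. So the \emph{wide interval} $\tilde\tau\pm\{C_2/(\omega T)\}^{1/2}$ misses $\bar\tau$ with probability at most $\omega$.

Use the stretches $I_0,\dots,I_m$ of Appendix \ref{p:peng}. If $\mathcal B(I_0)=[x,y]$ is not empty, put
\[
a^2=\eta(\lfloor x/\eta\rfloor-1)_+,\qquad b^2=\eta(\lceil y/\eta\rceil+1).
\]
If in addition $T\ge T_0$ and $\mathcal B(I_j)\subseteq[a^2,b^2]$ for $j=1,\dots,m$, draw $U_{a,b}$ independently and report the \emph{narrow interval}
\[
\tilde\tau-\frac{U_{a,b}}{\sqrt T}\ \pm\ \frac{\ell_{a,b}}{\sqrt T}.
\]
In all other cases report the wide interval. The constants $m$ and $T_0$ are chosen below. Part (ii) is immediate.

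\paragraph{Coverage.}
The pair $(a,b)$ is known before $I_1$ begins. Given the treatments, the narrow interval misses with probability at most $f_{a,b}(X_T)$. If it is reported and $V(I_j)\in\mathcal B(I_j)$ for all $j$, then the event $A$ of Lemma \ref{l:comp} occurs. By that lemma, \eqref{eq:star} and Lemma \ref{l:band}(i), the probability that the narrow interval is reported and misses is at most
\[
\alpha-3\omega+\eta_m+C'm^{-1/2}+o(1).
\]
This holds uniformly over schedules. Here $\eta_m$ is the largest of the finitely many sequences from Lemma \ref{l:comp}, and $C'$ does not depend on $m$.

Choose $m$ so that $\eta_m+C'm^{-1/2}\le\omega$. Then choose $T_0$ so that, for $T\ge T_0$, \eqref{eq:star} holds and the last term is at most $\omega$. Adding the error $\omega$ of the wide interval proves (i).

\paragraph{Length.}
Under an admissible $P$, all $m+1$ sample bands converge to $[\slo^2,\shi^2]$ by Lemma \ref{l:band}(ii). With probability tending to one the narrow interval is reported, with $a^2$ and $b^2$ within $3\eta$ of $\slo^2$ and $\shi^2$. Then $\ell_{a,b}\le\kappa_\alpha(\slo,\shi)+\delta$, which proves (iii). $\square$

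\subsection{Proof of Theorem \ref{t:kappa}}\label{p:kappa}

Write $\overline\Phi$ for the upper tail of the standard normal law.

\paragraph{Part (i).}
The equality is clear. Let $a<b$ and $\ell=z_\alpha b$. Use volatility $b$ up to time $1/2$. Then switch to $a$ if the integral exceeds $\ell+b$ in absolute value, and keep $b$ otherwise. Call the resulting law $\nu_1$. At distances greater than $b$, a centered normal density increases with its standard deviation on $(0,b]$. So $\nu_1[-\ell,\ell]<1-\alpha$, and hence $\nu_1[-\ell-\eta,\ell+\eta]<1-\alpha$ for some $\eta>0$.

Let $\nu=(1-\beta)N(0,b^2)+\beta\nu_1$. For $|u|\le\eta$, the mass $\nu[u-\ell,u+\ell]$ is uniformly below $1-\alpha$ because of $\nu_1$. For $|u|>\eta$ it is uniformly below $1-\alpha$ because of the normal component, once $\beta$ is small. Thus $K_\nu(\ell)<1-\alpha$. As $K_\nu$ is right continuous, $\kappa_\alpha(a,b)>\ell$.

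\paragraph{Part (ii).}
The first inequality holds because $\G(a,b)\subseteq\G(0,b)$. For the second take $b=1$ and set
\[
\ell=\sqrt{q_\alpha^2-\pi/8},\qquad u=\frac{\pi}{8\ell},\qquad h=\frac{8u^2}{\pi}.
\]
Then $\ell+u=q_\alpha\sqrt{1+h}$. Also $u\le\ell$, because $q_\alpha>1$ when $\alpha\le1/2$.

Let $U$ be uniform on $[-u,u]$, and put $f(x)=\Pr(|x-U|>\ell)$. If $y=\ell+u-|x|\ge0$, then
\[
f(x)=\Big(1-\frac{y}{2u}\Big)_+=\Big(1-y\sqrt{\frac{2}{\pi h}}\Big)_+\le2\overline\Phi(y/\sqrt h),
\]
by convexity of $\overline\Phi$ on $[0,\infty)$. So $f(x)$ is at most the probability that Brownian motion started at $x$ has absolute value at least $\ell+u$ at some time in $[0,h]$.

By the Dambis--Dubins--Schwarz theorem, each integral that defines $\G(0,1)$ is a Brownian motion evaluated at a stopping time $S\le1$. The strong Markov property gives
\[
\E f(B_S)\le\Pr\Big(\max_{t\le1+h}|B_t|\ge\ell+u\Big)=\alpha .
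\]
As $f$ is continuous, $\int f\,d\nu\le\alpha$ for every $\nu\in\G(0,1)$. Hence $K_{0,1}(\ell)\ge1-\alpha$.

\paragraph{Part (iii).}
Part (ii) gives the upper bound $2.153$. For the lower bound, let $X$ be Brownian motion at time one, stopped on reaching $\pm2.35$. By reflection, for $1.65\le x<2.35$, the tail $\Pr(X>x)$ is within $10^{-9}$ of the convex function $\psi(x)=\overline\Phi(x)+\overline\Phi(4.7-x)$.

By symmetry it is enough to consider $[u-2,u+2]$ with $u\ge0$. Up to that negligible error, this interval misses mass at least $2\psi(2)>0.052$ if $u<0.35$, and at least $\psi(1.65)>0.0506$ if $u\ge0.35$. Right continuity of the concentration function gives $\kappa_{0.05}(0,1)>2$.

\paragraph{Part (iv).}
Suppose $\ell<\ell'<q_\alpha\shi$. Let $\nu$ be the law of $\shi B$ at time one, stopped on reaching $\pm\ell'$. Then $\nu\in\G(0,\shi)$ and $\nu[-\ell,\ell]<1-\alpha$. By Theorem \ref{t:laws}, $X_T$ converges in law to $\nu$ under some random schedules that generate $P$. The upper limit of the coverage of the centered interval is then below $1-\alpha$, so it is not honest. $\square$

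\end{document}
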